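\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\intr}{int}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}

\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{A direct proof of the N\'emeth--N\'emeth theorem on isotone projections onto a cone
\thanks{{\it Subject classification:} Primary 90C33, Secondary 52A20, 46C05;
{\it Key words and phrases:} metric projection, isotone mapping, subdual cone.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the metric projection onto a proper cone $K$ preserves the order defined by a proper cone $L$. A. B. N\'emeth and S. Z. N\'emeth showed that $K\subset L\subset K^*$ whenever the interior of $K^*$ meets $L$ or $L^*$. Their proof depends on a duality theorem for isotone projections, obtained from the theory of lattice-like operations. This note gives a proof of a few lines which starts from the definitions and needs no duality theorem. The same proof is valid in Hilbert spaces, and it does not require $L$ to be closed or $K$ to be generating.
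\end{abstract}

\section{Introduction}

Let $K$ be a closed convex cone in the Euclidean space $\R^m$, with inner product $\lng\cdot,\cdot\rng$ and norm $\|\cdot\|$. The \emph{metric projection} $P_Kx$ of a point $x\in\R^m$ is the unique point satisfying
\[
P_Kx\in K,\qquad \|x-P_Kx\|\le\|x-u\|\quad\text{for all }u\in K.
\]
For a second convex cone $L$, write $x\le_L y$ if $y-x\in L$. One says that $P_K$ is \emph{$L$-isotone}, or that $K$ is an \emph{$L$-isotone projection set}, if $x\le_L y$ implies $P_Kx\le_L P_Ky$. (The remaining terms are defined in Section \ref{terms}.)

The case $L=K$ is that of the isotone projection cones, studied by G. Isac and A. B. N\'emeth in Euclidean spaces \cite{IN86} and in Hilbert spaces \cite{IN90}. Pairs of proper cones $K$, $L$ were considered by A. B. N\'emeth and S. Z. N\'emeth in \cite{NN16}. The main result of that paper, its Theorem 4, states that if $P_K$ is $L$-isotone and $\intr(K^*)$ meets $L$ or $L^*$, then $K$ is subdual and $K\subset L\subset K^*$. It is applied there to self-dual and to simplicial cones.

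The proof in \cite{NN16}, which is the only earlier one known to us, obtains $K\subset L$ directly when $\intr(K^*)$ meets $L$. For the other inclusion, and again for the other hypothesis, it invokes a duality theorem: the projection onto a closed convex set is $L$-isotone exactly when it is $L^*$-isotone. This theorem comes from \cite{NN13}. There four lattice-like operations are attached to $L$, their identities are derived from Moreau's decomposition, and isotonicity of the projection onto a set is shown to be equivalent to invariance of the set under these operations \cite[Lemmas 2--4 and Theorem 1]{NN13}. The proof in \cite{NN16} also uses the facts $\intr(L^*)\ne\varnothing$ and $L^{**}=L$. This suggests the following question.

\medskip
{\bf Problem:} \emph{Can both inclusions be obtained, under either hypothesis, by comparing points in the given order $\le_L$ alone?}
\medskip

We show that they can. Both inclusions follow from the single assertion that $P_K$ vanishes on $-L$, and each hypothesis yields this assertion by one chain of inequalities. None of the tools listed above is used or reproved.

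Two of our comparisons have earlier sources. Subtracting a large multiple of a vector of $\intr(K^*)\cap L$, as in (\ref{first}) below, is the opening step of the proof in \cite{NN16}. Comparing $-b$ with $0$ for $b\in L$ is, when $L=K$, the familiar way of seeing that an isotone projection cone is subdual. S. Z. N\'emeth also uses this comparison in \cite[Theorems 3.2 and 3.5]{N26}, where the real function $x\mapsto\|P_Kx\|$ is shown to be increasing for $\le_L$ if and only if $L\subset K^*$. Our contribution is to apply the first device to the point $P_K(-b)$, to treat the hypothesis on $L^*$ by one inner product, and to deduce $K\subset L$ from $L\subset K^*$. Together these remove the need for the duality theorem.

\section{The terminology}\label{terms}

A \emph{convex cone} is a nonempty set closed under addition and under multiplication by nonnegative numbers. A convex cone $L\subset\R^m$ is \emph{pointed} if $L\cap(-L)=\{0\}$, \emph{generating} if $L-L=\R^m$, and \emph{proper} if it is closed and has both of these properties. Its \emph{dual} is the convex cone
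\[
L^*=\{y\in\R^m:\ \lng y,x\rng\ge0\text{ for all }x\in L\},
\]
and $L$ is \emph{subdual} if $L\subset L^*$. The interior of a set $A$ is denoted by $\intr(A)$.

\section{A preliminary result}

By definition, $P_K$ takes its values in $K$ and fixes each point of $K$. The only further property needed is the description of its zeros. This is classical and is usually stated as a part of Moreau's theorem \cite{M62}, but it can be read off from the definition.

\begin{lemma}\label{zero}
For a closed convex cone $K$, one has $P_K(-y)=0$ if and only if $y\in K^*$.
\end{lemma}

\begin{proof}
The origin is the point of $K$ nearest to $-y$ if and only if $\|y\|^2\le\|y+su\|^2$, that is, $2\lng y,u\rng+s\|u\|^2\ge0$, for all $u\in K$ and all $s>0$. Since $s$ can be arbitrarily small, this holds exactly when $y\in K^*$.
\end{proof}

\section{Isotone projection onto a closed convex cone}

When $K$ and $L$ are proper, the next statement is \cite[Theorem 4]{NN16}.

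\begin{theorem}\label{main}
Let $K\subset\R^m$ be a closed convex cone and $L\subset\R^m$ a pointed generating convex cone such that $P_K$ is $L$-isotone. If some $v\in\intr(K^*)$ belongs to $L$ or to $L^*$, then
\[
K\subset L\subset K^*.
\]
In particular, $K$ is subdual.
\end{theorem}

\begin{proof}
Let $b\in L$ and put $p=P_K(-b)\in K$. Since $-b\le_L0$, isotonicity gives $p\le_L0$. As $v\in\intr(K^*)$, we can choose $t>0$ so large that $tv-p=t(v-p/t)\in K^*$.

If $v\in L$, then $p-tv\le_L p$, so by Lemma \ref{zero} and isotonicity
\begin{equation}\label{first}
0=P_K(p-tv)\le_L P_Kp=p\le_L0.
\end{equation}
If $v\in L^*$, then $p\in K$ and $-p\in L$ give, respectively, the two inequalities
\begin{equation}\label{second}
\|p\|^2\le t\lng v,p\rng\le0.
\end{equation}
In either case $p=0$ (in the first because $L$ is pointed). Thus $P_K(-b)=0$ for every $b\in L$, and Lemma \ref{zero} gives $L\subset K^*$.

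Now let $u\in K$. Since $L$ is generating, $u=a-b$ with $a,b\in L$. Then $-b\le_L u$, and so $0=P_K(-b)\le_L P_Ku=u$. Hence $K\subset L$.
\end{proof}

\begin{remark}
Neither the two assumptions on $L$ nor the existence of $v$ can be omitted. Let $K$ be the nonnegative orthant of $\R^m$, $m\ge1$. Then $K^*=K$, and $P_K$ replaces each coordinate by its positive part. This mapping is $L$-isotone for $L=\R^m$, for $L=\{0\}$ and for $L=-K$, and the conclusion fails each time. In each example just one hypothesis is violated: the first cone is not pointed, the second is not generating, and for the third there is no $v$.
\end{remark}

\section{The case of a Hilbert space}

The dimension played no role above, so Lemma \ref{zero} and Theorem \ref{main} hold, with the same proofs, in every real Hilbert space. There the interior of $K^*$ is often empty, as it is for the cone of nonnegative sequences in $\ell^2$. However, the vector $v$ served only to show that a point $p\in K\cap(-L)$ is zero. This leads to a condition which involves no interior points and is necessary as well as sufficient.

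\begin{proposition}
In a real Hilbert space, let $K$ be a closed convex cone and $L$ a pointed generating convex cone such that $P_K$ is $L$-isotone. The following are equivalent:
\begin{enumerate}
\item $K\cap(-L)=\{0\}$,
\item $L\subset K^*$,
\item $K\subset L$.
\end{enumerate}
\end{proposition}

\begin{proof}
Isotonicity gives $P_K(-L)\subset K\cap(-L)$, so item 1 implies item 2 by Lemma \ref{zero}. If item 2 holds, then $P_K$ vanishes on $-L$ by the same lemma, and the last paragraph of the proof of Theorem \ref{main} gives item 3. Item 3 implies item 1 because $L$ is pointed.
\end{proof}

\end{document}
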